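\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Computational universality of mutual reinforcement learning of finite-memory strategies in repeated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dynamics in which two players of a discounted repeated game take turns in learning the optimal memory-$n$ strategy against each other.
We prove that, in the prisoners' dilemma with any fixed discount factor $\gamma>(P-S)/(T-P)$, this dynamics can simulate the iteration of an arbitrary Boolean circuit, with memory logarithmic in the size of the circuit.
As a result, its longest cycles and transients have length $2^{2^{\Theta(n)}}$, and deciding whether it converges is PSPACE-complete.
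For a class of payoffs containing the standard ones the threshold is exact: at or below it, every finite-memory strategy is driven to All-$D$.
We also prove universality for patient players in every finite two-player game whose feasible and strictly individually rational payoffs have an interior point.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Repetition allows self-interested players to cooperate.
By the folk theorem, patient players can sustain a large set of payoffs in equilibrium \cite{FudMas1986}, even if they remember only finitely many rounds \cite{MaiOls2011,BCS2016}.
For the prisoners' dilemma, cooperative equilibria with long memory are known explicitly \cite{HMCN2017}.
These results do not say whether players who learn will arrive at an equilibrium.
The question has gained practical weight from the observation that reinforcement learning algorithms can learn to collude \cite{CCDP2020}.

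Usui and Ueda studied an idealized form of the problem, called mutual reinforcement learning \cite{UsuUed2021}.
One player keeps a strategy fixed while the other learns the exact optimal strategy against it, and then the roles are exchanged.
They determined the symmetric deterministic fixed points for memory one.
Ueda found fixed points for memory two, and showed that they survive when memory is lengthened \cite{Ued2023}.
He also observed that the process is irreversible: if two histories differ only in their oldest round and the opponent treats them alike, then so does the learner.
This is a relative of the theorem of Abreu and Rubinstein on automata \cite{AbrRub1988}, and it suggests that learning might simplify strategies until an equilibrium is reached.

Existing results on convergence in this setting concern short memory, or are local.
Meylahn and Janssen computed best-response graphs for memory one \cite{MeyJan2022}.
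Meylahn obtained convergence of decentralized Q-learning for memory one \cite{Mey2025} by verifying weak acyclicity, the condition under which the algorithm of Arslan and Y\"uksel converges \cite{ArsYuk2017}.
For arbitrary finite memory, Ashkenazi-Golan et al.\ proved that strict equilibria are learned by Q-learning and gradient methods which start near them \cite{AMPP2024}.
To our knowledge, the global behavior of mutual reinforcement learning with long memory has remained open.

Learning dynamics are known to be hard to predict in specially designed games.
There are PSPACE-completeness results for best-response and related dynamics in succinctly described systems with many agents \cite{FabPap2008,JLSW2017}, and for strategy improvement on graphs \cite{FeaSav2018}.
Replicator dynamics can simulate Turing machines in suitable matrix games \cite{AFP2023,Hir2026}.
In these works the game is built for the computation.
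Here the game is given, it may have only two actions per player, and the discount factor is fixed.
Only the initial strategy can be chosen.

In this paper, we show that this freedom is enough.
Above an explicit discount factor, mutual reinforcement learning in the prisoners' dilemma carries out arbitrary space-bounded computations (Theorem \ref{th:pd}).
The same holds for patient players in every finite two-player game satisfying the interiority condition of the pure-strategy folk theorem (Theorem \ref{th:general}).
Learning can then cycle with doubly exponential period, or converge after doubly exponential time, and there is no efficient criterion for convergence unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem \ref{th:complexity}).
For impatient players, the irreversibility found in Ref.\ \cite{Ued2023} does erase all memory (Theorem \ref{th:loss}).
For the standard payoffs of the prisoners' dilemma, these two regimes cover all discount factors (Corollary \ref{cor:dichotomy}).

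Three ingredients are borrowed: the use of iterated circuits follows Ref.\ \cite{FeaSav2018}, punishment by a finite phase of mutual minmaxing is due to Ref.\ \cite{FudMas1986}, and announcing a state by a recognizable sequence of actions is the method of Refs.\ \cite{MaiOls2011,BCS2016}.
Our main tool is a way of placing an automaton inside a finite-memory strategy that preserves the entire sequence of optimal responses (Proposition \ref{prop:embed}).

The sections are arranged in the following way.
Section \ref{sec:model} describes the model.
Section \ref{sec:loss} treats impatient players.
Section \ref{sec:network} converts circuits into networks, and automata into finite-memory strategies.
Section \ref{sec:universal} proves universality, and Section \ref{sec:complexity} derives its consequences.
Section \ref{sec:conclusion} contains concluding remarks.

\section{Model}
\label{sec:model}
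Player $a\in\{1,2\}$ has a finite set of actions $A_a$ and a payoff function $r_a$ on $\Omega:=A_1\times A_2$.
The opponent of $a$ is $-a$, and the discount factor satisfies $0<\gamma<1$.
We regard action profiles $\bm{\sigma}\in\Omega$ as letters and histories as words, written from oldest to newest.
A (deterministic) memory-$n$ strategy of player $a$ is a map $\Omega^n\to A_a$.
A function on $\Omega^n$ is evaluated on a longer word by taking the last $n$ letters.

Against a memory-$n$ strategy $f$ of player $-a$, the Bellman optimality equation of player $a$ reads
\begin{equation}
 Q(\sigma_a,h)=r_a(\bm{\sigma})+\gamma V(h\bm{\sigma}),\qquad V(h)=\max_{\sigma_a}Q(\sigma_a,h),
 \label{eq:BOE}
\end{equation}
where $\bm{\sigma}$ has components $\sigma_a$ and $\sigma_{-a}=f(h)$.
It has a unique solution by the contraction principle.
The \emph{optimal strategy} chooses a maximizing action at every $h$, with ties resolved by a fixed order on $A_a$.
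We will use the usual one-round test: if a strategy makes every one-round deviation from it strictly unprofitable, then its payoffs solve Eq.\ (\ref{eq:BOE}), and it is optimal without ties.

\emph{Mutual reinforcement learning} \cite{UsuUed2021,Ued2023} starts from a strategy $f_0$ of player $2$.
For $t\geq1$, $f_t$ is the optimal strategy against $f_{t-1}$, and $V_t$ is its value function.
Thus the learner is player $1$ at odd times and player $2$ at even times.
Learning \emph{converges} if $f_{t+2}=f_t$ for all large $t$.
A pair of strategies which are optimal against each other is an \emph{equilibrium}, and it is \emph{strict} if there are no ties.
By uniqueness in Eq.\ (\ref{eq:BOE}), if $f_t$ depends only on the last $n'<n$ letters, then so do all later strategies and value functions \cite[Theorem 5]{Ued2023}.

In the prisoners' dilemma, $A_a=\{C,D\}$, and player $1$ receives $R,S,T,P$ at $(C,C),(C,D),(D,C),(D,D)$, respectively, where $T>R>P>S$.
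The payoffs of player $2$ are symmetric, and ties are resolved in favor of $D$.
After an affine change of payoffs,
\begin{equation}
 (T,R,P,S)=(1,\,1-g,\,0,\,-\ell),
\end{equation}
where, in terms of the original payoffs,
\begin{equation}
 g:=\frac{T-R}{T-P}\in(0,1),\qquad \ell:=\frac{P-S}{T-P}>0.
\end{equation}
We write $\bm{d}:=(D,D)$, $\bm{e}_1:=(C,D)$ and $\bm{e}_2:=(D,C)$, so that $\bm{e}_a$ means that only player $a$ cooperates.

We now define the property to be proved.
Circuits consist of inputs, binary AND gates and NOT gates.
\begin{definition}
\label{def:universal}
For a given game and a given $\gamma$, learning is \emph{universal} if the following holds.
From any circuit with $N$ nodes computing a map $F:\{0,1\}^s\to\{0,1\}^s$ $(s\leq N)$, and any $x\in\{0,1\}^s$, one can construct in time polynomial in $N$ a memory-$n$ strategy $f_0$ with $n=O(\log N)$, histories $h_1,\dots,h_s$, an action $\sigma^*\in A_2$ and an even integer $\tau\geq 2$ such that
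\begin{enumerate}[(a)]
 \item no tie ever occurs in learning started from $f_0$;
 \item for even $t$, $f_t(h_i)=\sigma^*$ iff the $i$-th bit of $F^{\lceil t/\tau\rceil}(x)$ is $1$;
 \item if the sequence $F^j(x)$ is eventually constant, then learning converges.
\end{enumerate}
\end{definition}
The implicit constants may depend on the game and on $\gamma$.
The converse of (c) follows from (b).

\section{Loss of memory for impatient players}
\label{sec:loss}
We begin with the regime of the prisoners' dilemma in which learning is simple.

\begin{theorem}
\label{th:loss}
Suppose that $\gamma\leq\ell$ and $\gamma/(1-\gamma)\leq g$.
From every memory-$n$ initial strategy, both players reach All-$D$ in $O(n^2)$ steps, and in $O(n)$ steps if $\gamma<\ell$.
\end{theorem}

\begin{proof}
We have $0\leq V_t\leq1/(1-\gamma)$.
Defecting against $C$ gains $g$ now and loses at most $\gamma/(1-\gamma)$ later.
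Hence
\begin{equation}
 f_{t-1}(h)=C\quad\Longrightarrow\quad f_t(h)=D.
 \label{eq:CD}
\end{equation}
Suppose that $f_t(h)=C$ with $t\geq1$, and let $a$ be the learner.
Then $f_{t-1}(h)=D$, and $V_t(h)=-\ell+\gamma V_t(h\bm{e}_a)>\gamma V_t(h\bm{d})\geq0$.
In particular $V_t(h\bm{e}_a)>1$.
At a history where the opponent defects, the value is at most $\gamma/(1-\gamma)<1$.
Therefore $f_t(h)=C$ implies
\begin{equation}
 f_{t-1}(h\bm{e}_a)=C,\qquad 0<V_t(h)=\gamma-\ell+\gamma^2V_t(h\bm{e}_a\bm{e}_{-a}).
 \label{eq:chain}
\end{equation}

If $\gamma<\ell$, fix $k\geq0$ with $\gamma^{2k+2}\leq(1-\gamma)(\ell-\gamma)$.
If $\gamma=\ell$, put $k:=\lceil n/2\rceil$.
We claim that
\begin{equation}
 f_t(h)=f_{t+2}(h)=\dots=f_{t+2k}(h)=C
 \label{eq:run}
\end{equation}
is impossible for $t\geq1$.
Put $h^{(j)}:=h(\bm{e}_a\bm{e}_{-a})^j$.
Starting from $f_{t+2j}(h)=C$ and applying the first part of (\ref{eq:chain}) $2j$ times, we get $f_t(h^{(j)})=C$ for $0\leq j\leq k$.
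Thus $0<V_t(h^{(j)})=\gamma-\ell+\gamma^2V_t(h^{(j+1)})$ for these $j$.
If $\gamma<\ell$, this gives $V_t(h)\leq\gamma-\ell+\gamma^{2k+2}/(1-\gamma)\leq0$.
If $\gamma=\ell$, then $h^{(k)}$ and $h^{(k+1)}$ have the same last $n$ letters, which gives $V_t(h^{(k)})=0$.
Both conclusions contradict positivity, and the claim follows.

Now let $f_t$ have memory $n'$, where $1\leq n'\leq n$, and let $h,h'$ agree in their last $n'-1$ letters.
For $u>t$ we have $V_u(h\bm{\sigma})=V_u(h'\bm{\sigma})$ for all $\bm{\sigma}$.
So $f_{u-1}(h)=f_{u-1}(h')$ implies $f_u(h)=f_u(h')$, as in Ref.\ \cite[Proposition 1]{Ued2023}.
If $f_{t+2k+1}$ distinguishes $h$ from $h'$, then exactly one of the two histories is assigned $C$ at each time from $t$ to $t+2k+1$.
By (\ref{eq:CD}), they are assigned $C$ alternately.
One of them is then assigned $C$ at times $t+1,t+3,\dots,t+2k+1$, which the claim excludes.
Hence $f_{t+2k+1}$ has memory $n'-1$.
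It follows that $f_{(2k+1)n}$ is constant, and all later strategies are All-$D$.
\end{proof}

\section{Networks inside finite-memory strategies}
\label{sec:network}
An optimal action depends on what the opponent would do in later rounds.
During learning, information therefore moves in the direction opposite to play.
In this section we prepare to use this flow for computation.

\subsection{Networks with addresses}
A \emph{network} is a finite set of gates, each owned by one player.
A gate $v$ has an \emph{activator} $p(v)$, which is a gate of the other player or the constant $1$.
It also has an \emph{inhibitor} $q(v)$, which is a gate of the other player or the constant $0$.
Given bits $z_0$ on the gates of player $2$, the gates of the learner at time $t\geq1$ receive the bits
\begin{equation}
 z_t(v)=z_{t-1}(p(v))\left[1-z_{t-1}(q(v))\right],
 \label{eq:gate}
\end{equation}
where constants always have their own values.
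We call $v$ a NOT gate if $p(v)=1$, and a COPY gate if $q(v)=0$.
We draw an arc labeled $\mathsf{p}$ from $v$ to $p(v)$, and an arc labeled $\mathsf{q}$ from $v$ to $q(v)$.
A \emph{walk} is a directed walk which avoids the constants.

\begin{proposition}
\label{prop:network}
From a circuit and an input $x$ as in Definition \ref{def:universal}, one can construct in polynomial time a network, initial bits $z_0$, gates $v_1,\dots,v_s$ of player $2$, an even integer $\tau\geq2$ and an integer $\rho=O(\log N)$ with the following properties.
\begin{enumerate}[(a)]
 \item For even $t$, $(z_t(v_i))_{i=1}^s=F^{\lceil t/\tau\rceil}(x)$. If $F^j(x)$ is eventually constant, then $z_{t+2}=z_t$ for large $t$.
 \item Each $v_i$ is a COPY gate and lies on a closed walk.
 \item If $v$ is not a COPY gate, then $p(v)$ is $1$ or a NOT gate.
 \item The label sequence of a walk with at least $2\rho$ arcs contains $\mathsf{qqqqpp}$ and determines the last gate of the walk.
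\end{enumerate}
\end{proposition}

\begin{proof}
Replace the output $F_i$ by $F_i\wedge\neg(x_i\wedge\neg x_i)$, so that it is wired to the $i$-th input.
Express the circuit by gates of the form (\ref{eq:gate}), using $\neg y=1\wedge\neg y$ and $y\wedge y'=y\wedge\neg(\neg y')$.
By inserting COPY gates, arrange it in layers $0,\dots,\tau_0$, with $\tau_0$ even, so that each gate reads only constants and the preceding layer.
Layer $0$ consists of the inputs, and layer $\tau_0$ consists of $s$ COPY gates carrying the outputs.

Give the gates distinct addresses of $\mu=O(\log N)$ bits, and give input $i$ the address of output $i$.
Let $W(v)$ be $\mathsf{qqqqpp}$ followed by the address of $v$, with $0$ written as $\mathsf{pqqp}$ and $1$ as $\mathsf{qqpp}$.
Replace every arc into a non-constant node $v$ by a path of $\rho:=4\mu+7$ arcs, labeled by the old label followed by $W(v)$.
A new gate is a COPY gate if the path leaves it by $\mathsf{p}$, and a NOT gate if the path leaves it by $\mathsf{q}$.
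Since $W(v)$ contains $\mathsf{q}$ an even number of times, the circuit still computes $F$.
Since $W(v)$ begins with $\mathsf{q}$, (c) holds.

The layers are now $0,\dots,\tau$, with $\tau:=\rho\tau_0$.
Identify input $i$ with output $i$, call this gate $v_i$, and give the even layers to player $2$ and the odd layers to player $1$.
This gives (b).
Let $z_0$ on layers $0,2,\dots,\tau-2$ be their values in the circuit with input $x$.
By induction on $t$, for $0\leq j<\tau$ and $j\equiv t\pmod 2$, layer $j$ holds at time $t$ its values in the circuit with input $F^{\lceil(t-j)/\tau\rceil}(x)$.
This proves (a).

The label sequence of a walk is a segment of a concatenation of blocks $\mathsf{p}W(v)$ and $\mathsf{q}W(v)$, in which $\mathsf{qqqqpp}$ occurs only at the beginning of a word $W(v)$.
A walk with at least $2\rho$ arcs contains a whole block.
Hence the first occurrence of $\mathsf{qqqqpp}$ is followed by a whole address, which identifies the gate reached at its end.
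The remaining labels determine the rest of the walk.
\end{proof}

\subsection{From automata to finite memory}
A player with finite memory cannot remember whether play has ever entered a network.
Some history outside the network must therefore be followed by a history inside it, and learning could propagate backward through this transition and destroy the construction.
We prevent this by allowing entry only when both players deviate at once.

Fix a strict equilibrium with memory $n_0$, written as a map $\pi:\Omega^{n_0}\to\Omega$.
An \emph{extension} of $\pi$ is a deterministic automaton over the alphabet $\Omega$ whose states form a disjoint union of the \emph{background} $\Omega^{n_0}$ and a finite \emph{core}.
On the background, its transition map $\delta$ appends the new letter and drops the oldest one.
In particular, the background is never left.
A \emph{core path} is a path all of whose states lie in the core.
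A word $w\bm{\sigma}$ with $|w|=n_0$ is an \emph{entrance} if $\bm{\sigma}$ differs from $\pi(w)$ in both components.
Strategies on an extension are maps from states to actions, and Eq.\ (\ref{eq:BOE}) applies to them with $\delta(h,\bm{\sigma})$ in place of $h\bm{\sigma}$.

\begin{proposition}
\label{prop:embed}
Suppose that an extension satisfies the following conditions for some $L$.
\begin{enumerate}[(i)]
 \item Core paths reading the same word of length $L$ end at the same state.
 \item Every word of length $L$ read by a core path contains an entrance.
\end{enumerate}
Put $n:=2L+2n_0$.
There is a map $\Phi$ from $\Omega^n$ to the states with the following two properties.
If a core path reads $h$, then it ends at $\Phi(h)$.
If $\varphi$ is a strategy of player $-a$ which agrees with $\pi$ on the background, and $Q$ is the optimal action-value function against $\varphi$, then $Q(\sigma_a,\Phi(h))$ is the optimal action-value function against the memory-$n$ strategy $\varphi\circ\Phi$.
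\end{proposition}

\begin{proof}
A \emph{key} is a word of length $L+n_0+1$ which is read by a core path and ends with an entrance.
By (i), it determines the end of that path.
We define $\Phi(h)$ for words of length $n$ or $n+1$.
If $h$ contains a key, start at the end state of its last key and read the remaining letters of $h$, and let $\Phi(h)$ be the state reached.
Otherwise let $\Phi(h)$ be the background state formed by the last $n_0$ letters.
A word of length $n$ read by a core path contains a key by (ii), so the first property follows from (i).

Let $h\in\Omega^n$.
We first show that deleting the oldest letter of $h\bm{\sigma}$ does not change $\Phi(h\bm{\sigma})$.
This is clear unless the only key is at the very beginning.
In that case $L+n_0$ letters follow the key.
The path leaves the core during the first $L$ of them, since otherwise (ii) would give a later key.
It therefore ends at the background state formed by the last $n_0$ letters, as required.

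We next examine the identity
\begin{equation}
 \Phi(h\bm{\sigma})=\delta(\Phi(h),\bm{\sigma}).
 \label{eq:commute}
\end{equation}
It holds by definition unless $h\bm{\sigma}$ ends with a key.
Write such a key as $uw\bm{\sigma}$, with $|u|=L$ and $|w|=n_0$.
If $h$ contains no key, then $\Phi(h)=w$.
Otherwise consider a path which reads the last key of $h$ inside the core and continues to the end of $h$.
This path reads all of the suffix $uw$.
If it is in the background after $u$, then again $\Phi(h)=w$.
If it is in the core after $u$, then it has read $u$ inside the core.
By (i), it coincides from there on with a core path of the new key, and (\ref{eq:commute}) holds.

Thus (\ref{eq:commute}) can fail only if $\Phi(h)$ is a background state $w$ and $w\bm{\sigma}$ is an entrance.
In that case $\sigma_{-a}\neq\varphi(\Phi(h))$.
So (\ref{eq:commute}) holds for every letter which appears in Eq.\ (\ref{eq:BOE}) at $h$ against $\varphi\circ\Phi$.
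Consequently $Q(\sigma_a,\Phi(h))$ solves that equation, and it is the only solution.
\end{proof}

In both applications below, the extension is obtained from the network of Proposition \ref{prop:network} by turning each arc into a path which reads a specified word.
The core consists of the gates and the interior states of these paths, and arcs to constants end in the background.
The complete arcs on a core path therefore form a walk.
Let $\varphi_t$ be the following strategy of the player who owns the bits $z_t$:
\begin{itemize}
 \item on the background, follow $\pi$;
 \item in the interior of an arc, play one's own component of the next letter;
 \item at one's own gate $v$, start the $\mathsf{p}$-arc if $z_t(v)=1$, and the $\mathsf{q}$-arc otherwise;
 \item at a gate of the opponent, play one's own component of the first letter of either arc.
\end{itemize}
The two first letters at a gate will differ in the component of the owner only, so this is well defined.

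To prove universality, it suffices to choose $\pi$ and the lengths of the words independently of the circuit, to verify (i) and (ii) with $L=O(\rho)$, and to show that $\varphi_t$ is optimal against $\varphi_{t-1}$ without ties.
Indeed, $f_t:=\varphi_t\circ\Phi$ is then an orbit of learning with memory $O(\log N)$.
For $h_i$ we take a word of length $n$ read by a core path ending at $v_i$, which exists by Proposition \ref{prop:network}(b).
For $\sigma^*$ we take the action with which player $2$ starts a $\mathsf{p}$-arc.
Proposition \ref{prop:network}(a) gives (b) and (c) of Definition \ref{def:universal}.
Finally, the table of $f_0$ has polynomial size, and keys are recognized in polynomial time by trying every core state as a starting point.

\section{Universality of learning}
\label{sec:universal}

\subsection{Prisoners' dilemma}
We can now state the first universality theorem.

\begin{theorem}
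\label{th:pd}
In the prisoners' dilemma, learning is universal for every $\gamma$ with $\frac{P-S}{T-P}<\gamma<1$.
\end{theorem}

\begin{proof}
\emph{Constants.}
Let $k\geq1$ be the largest integer with $\beta:=\gamma^k>\ell$, and put
\begin{equation}
 X^*:=\frac{\beta-\ell}{1-\beta^2},\qquad Y^*:=1+\beta X^*,\qquad\text{so that}\quad X^*=\beta Y^*-\ell.
\end{equation}
Since $\beta-\ell\leq\beta(1-\gamma)\leq\beta(1-\beta)$, we have $0<X^*\leq\beta/(1+\beta)<\gamma$.
Let $k'\geq1$ be the largest integer with $\alpha:=\gamma^{k'}>X^*$.
Then
\begin{equation}
 \beta\gamma\leq\ell<\beta,\qquad \alpha\gamma\leq X^*<\alpha\leq\gamma,\qquad \alpha(1+\beta)\leq1,
 \label{eq:constants}
\end{equation}
where the last inequality follows from $\alpha\leq X^*/\gamma$ and $\beta\leq\gamma$.

\emph{Background.}
Put $n_0:=2k$.
Suppose that $h$ ends with $\bm{e}_a\bm{d}^{\,i}$, where $0\leq i<k$.
We give $h$ the type $(-a,k-1-i)$ if this $\bm{e}_a$ is immediately preceded by $\bm{e}_1\bm{d}^{\,k-1}$ or $\bm{e}_2\bm{d}^{\,k-1}$, and the type $(a,k-1-i)$ otherwise.
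All other histories are called \emph{idle}.
Let $\pi(h):=\bm{e}_a$ for type $(a,0)$, and $\pi(h):=\bm{d}$ otherwise.

Under $\pi$, idle histories stay idle, type $(a,j)$ with $j\geq1$ moves to $(a,j-1)$, and type $(a,0)$ moves to $(-a,k-1)$.
Thus idle histories have value $0$, and type $(a,j)$ has value $\gamma^jX^*$ for player $a$ and $\gamma^jY^*$ for player $-a$.
Where $\bm{d}$ is prescribed, a player $a'$ who cooperates produces the type $(a',k-1)$, and obtains $-\ell+\beta X^*<0$.
At type $(a,0)$, a unilateral deviation produces an idle history.
It gives $0<X^*$ to player $a$, or $1-g<Y^*$ to player $-a$.
Hence $\pi$ is a strict equilibrium.

\emph{Core.}
At a gate of player $a$, the $\mathsf{p}$-arc reads $\bm{e}_a\bm{d}^{\,k-1}$ and the $\mathsf{q}$-arc reads $\bm{d}^{\,k'}$.
An arc from this gate to the constant $1$ ends at a background state of type $(-a,0)$.
Arcs to the constant $0$, and all unspecified transitions from the core, end at the idle state $\bm{d}^{\,2k}$.

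\emph{Optimality.}
Let player $a$ learn against $\varphi_{t-1}$.
On the background, $\pi$ is optimal without ties.
At a core state which is not a gate of $a$, cooperation leads to value $0$, while defection gives a larger immediate payoff and a nonnegative continuation value.
So $D$ is strictly optimal there.

Write $X(v)$ for the optimal value at a gate $v$ of $a$, and $Y(u)$ for the optimal value of $a$ at a gate $u$ of $-a$.
For the constants, put $X(1):=X^*$, $Y(1):=Y^*$ and $X(0)=Y(0):=0$.
Then
\begin{align}
 X(v)&=\max\left\{\beta Y(p(v))-\ell,\ \alpha Y(q(v))\right\},\label{eq:X}\\
 Y(u)&=\begin{cases}1+\beta X(p(u))&(z_{t-1}(u)=1)\\ \alpha X(q(u))&(z_{t-1}(u)=0).\end{cases}\label{eq:Y}
\end{align}
The two terms in Eq.\ (\ref{eq:X}) are the values of $C$ and $D$.

We claim that the maximum $M$ of $X$ is less than $1$.
Suppose that $M\geq1$, and let $v$ be a gate with $X(v)=M$.
Every value of $Y$ is at most $\max\{1+\beta M,\alpha M\}$.
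Since $\beta-\ell<1-\beta^2$, the first term in Eq.\ (\ref{eq:X}) is less than $M$.
The second term is at most $\alpha(1+\beta)M\leq M$.
It can equal $M$ only if $q(v)$ is a gate with bit $1$ and $X(p(q(v)))=M$.
As $X^*<1$, $p(q(v))$ is then a gate.
Repeating the argument gives an infinite walk labeled $\mathsf{qpqp}\cdots$, contrary to Proposition \ref{prop:network}(d).
This proves the claim.

By Eq.\ (\ref{eq:Y}), we now have $Y\geq1$ where the bit is $1$, and $0\leq Y<\gamma$ where the bit is $0$.
We compare the two terms in Eq.\ (\ref{eq:X}) by using (\ref{eq:constants}).
\begin{itemize}
 \item If $p(v)$ has bit $0$, the first term is less than $\beta\gamma-\ell\leq0$. So $D$ is strictly better.
 \item If $p(v)$ has bit $1$ and $v$ is a COPY gate, the first term is at least $\beta-\ell>0$ and the second is $0$. So $C$ is strictly better.
 \item If $p(v)$ has bit $1$ and $v$ is not a COPY gate, then $Y(p(v))=Y^*$ by Proposition \ref{prop:network}(c), and the first term equals $X^*$. The second term is at least $\alpha>X^*$ if $q(v)$ has bit $1$, and less than $\alpha\gamma\leq X^*$ if $q(v)$ has bit $0$.
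\end{itemize}
This is the rule (\ref{eq:gate}).
Hence $\varphi_t$ is optimal without ties.

\emph{Conditions (i) and (ii).}
Put $L:=(6\rho+4)\max\{k,k'\}$, and consider a core path of length $L$.
It contains at least $6\rho+2$ complete arcs.
The letters $\bm{e}_1,\bm{e}_2$ mark the beginnings of the $\mathsf{p}$-arcs, and the distance between consecutive marks gives the number of $\mathsf{q}$-arcs between them.
By Proposition \ref{prop:network}(d), at most $2\rho$ complete arcs precede the first mark, and at most $2\rho$ begin at or after the last mark.
The word therefore determines the position and the labels of a walk with at least $2\rho$ arcs, running from the first mark to the last.
These labels determine its last gate, and the remaining letters determine the end of the path.
This proves (i).

The labels of this walk begin with $\mathsf{p}$ and contain $\mathsf{qpp}$.
So the word contains $\bm{d}^{\,k}\bm{e}_a\bm{d}^{\,k-1}\bm{e}_{-a}$ for some $a$.
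Its first $2k$ letters have type $(a,0)$, where $\pi$ prescribes $\bm{e}_a$.
Since $\bm{e}_{-a}$ differs from $\bm{e}_a$ in both components, this is an entrance, which proves (ii).
\end{proof}

\subsection{General two-player games}
For an arbitrary game, the pure minmax value of player $a$ is $\min_{\sigma_{-a}}\max_{\sigma_a}r_a(\bm{\sigma})$.
A payoff vector is feasible if it belongs to the convex hull of the vectors $r(\bm{\sigma}):=(r_1(\bm{\sigma}),r_2(\bm{\sigma}))$.

\begin{theorem}
\label{th:general}
Suppose that the feasible set of a finite two-player game has an interior point $\bar r$ which gives each player more than the pure minmax value.
Then there is $\gamma_0<1$ such that learning is universal for every $\gamma\in(\gamma_0,1)$.
\end{theorem}

\begin{proof}
\emph{Constants.}
Normalize both minmax values to $0$.
Choose $\bm{m}=(m_1,m_2)$ such that player $a$ gets at most $0$ against $m_{-a}$, for $a=1,2$.
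Since $\bar r_1,\bar r_2>0$, both players have at least two actions.
Choose $\bm{b}$ differing from $\bm{m}$ in both components, and let $\bm{b}^{(a)}$ be $\bm{b}$ with the action of player $a$ replaced by $m_a$.
Fix $\kappa\in(0,1)$ such that $r^\circ:=\kappa r(\bm{m})+(1-\kappa)\bar r$ has positive components.
Fix $\epsilon>0$ such that the square $\bar r+[-2\epsilon,2\epsilon]^2$ is feasible and
\begin{equation}
 0<r^\circ_a<\bar r_a-3\epsilon\qquad(a=1,2).
 \label{eq:gap}
\end{equation}
Put $\beta:=1/10$.
To an arc leaving a gate of player $a$ we attach the vector $\xi$ given by
\begin{equation}
 (\xi_a,\xi_{-a})=\begin{cases}(0,0)&\text{for a $\mathsf{q}$-arc}\\ (-\beta/2,1)&\text{for a $\mathsf{p}$-arc to a gate}\\ (\beta/2,1)&\text{for a $\mathsf{p}$-arc to the constant $1$.}\end{cases}
 \label{eq:xi}
\end{equation}

Let $\eta>0$.
For each of these five vectors, choose a word $y_\xi$, beginning and ending with $\bm{b}$, whose mean payoff is within $\eta$ of $\bar r+\epsilon\xi/(1-\beta)$.
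Let $k$ exceed the lengths of all these words.
Let $w:=y_0\cdots y_0\,\bm{m}^k$, with so many copies of $y_0$ that the mean payoff of $w$ is within $2\eta$ of $\bar r$.
These words do not depend on $\gamma$.
Let $J$ and $\Lambda$ be the least integers with $\gamma^J\leq1-\kappa$ and $\gamma^\Lambda\leq\beta$.
We take $\gamma$ so close to $1$ that $J>|w|+k+2$ and $\Lambda>k+4$.

In the rest of the proof, discounted payoffs are multiplied by $1-\gamma$.
The symbol $o(1)$ denotes an error bounded by $c\eta+c_\eta(1-\gamma)$, where $c$ and $c_\eta$ do not depend on $\gamma$, $t$ or the network, and $c$ does not depend on $\eta$.
All such errors are made small by fixing first $\eta$ and then $\gamma_0$.
By summation by parts, replacing the payoffs along any segment of one of our periodic words by their mean changes the discounted payoff by $O(1-\gamma)$.

\emph{Background.}
Put $n_0:=J$.
A history is \emph{regular}, with phase $i\in\{1,\dots,|w|\}$, if it ends with $\bm{m}^k$ followed by the first $i$ letters of $w$.
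The phase is unique, because $w$ begins with $\bm{b}$ and does not contain $\bm{m}^k\bm{b}$.
Any other history has \emph{level} $j\in\{0,\dots,J\}$, where $j$ is the length of its final run of $\bm{m}$.
At a regular history, $\pi$ prescribes the cyclically next letter of $w$.
It prescribes $\bm{m}$ at levels $j<J$, and $\bm{b}$ at level $J$.

A regular history can arise only from the prescribed letter at a regular history, or from the letter $\bm{b}$ after $\bm{m}^k$.
A regular history ends with at most $k$ letters $\bm{m}$, and with exactly $k$ only in phase $|w|$, where $\bm{b}$ is prescribed.
Hence play under $\pi$ climbs through the levels and then repeats $w$ forever, and a deviation from a regular history leads to a level at most $k+1$.
A unilateral deviation at any level produces a letter different from both $\bm{m}$ and $\bm{b}$, and leads to level $0$.

The value is $\bar r+o(1)$ at regular histories and at level $J$, and it is $r^\circ+o(1)$ at levels at most $k+1$.
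By (\ref{eq:gap}), deviations at regular histories and at level $J$ are strictly unprofitable.
Let $U_j$ be the value of player $a$ at level $j$.
Since $r_a(\bm{m})\leq0$, we have $0<U_0\leq U_1\leq\dots\leq U_J$.
A deviation at a level $j<J$ yields at most $\gamma U_0<U_j$.
Thus $\pi$ is a strict equilibrium.

\emph{Core.}
At a gate of player $a$, the $\mathsf{q}$-arc and the $\mathsf{p}$-arc read the first $\Lambda$ letters of
\begin{equation}
 \bm{b}\,\bm{m}^{k+1}y_0y_0\cdots\qquad\text{and}\qquad\bm{b}^{(a)}\bm{m}^{k+2}y_\xi y_\xi\cdots,
\end{equation}
respectively, where $\xi$ is the vector of the arc.
Arcs to constants end at a regular history.
All unspecified transitions from the core lead to a history of level $0$.

\emph{Optimality.}
Let player $a$ use $\varphi_t$ against $\varphi_{t-1}$, and write the resulting payoff from a state $v$ as $\bar r_a+\epsilon X(v)$.
At regular histories $X=o(1)$.
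Following an arc with vector $\xi$ to its end $v'$, and continuing with $\varphi_t$, gives the payoff
\begin{equation}
 \bar r_a+\epsilon\left[\xi_a+\beta X(v')+o(1)\right].
 \label{eq:arc}
\end{equation}
Taking the maximum over the gates, we find $|X|\leq1/(1-\beta)+o(1)=10/9+o(1)$ at every gate.
By (\ref{eq:xi}) and (\ref{eq:arc}), every gate $u$ of the opponent then satisfies
\begin{equation}
 |X(u)-z_{t-1}(u)|\leq\frac19+o(1).
\end{equation}
At a gate $v$ of player $a$, the advantage of the $\mathsf{p}$-arc over the $\mathsf{q}$-arc is therefore
\begin{equation}
 \epsilon\beta\left[z_{t-1}(p(v))-z_{t-1}(q(v))-\frac12+\theta\right],\qquad|\theta|\leq\frac29+o(1).
\end{equation}
By (\ref{eq:xi}), this formula also covers arcs to constants.
The advantage is positive if $z_t(v)=1$ and negative if $z_t(v)=0$.

At any core state, the payoff is within $o(1)$ of a convex combination of $\bar r_a+\epsilon\xi_a/(1-\beta)$ and the payoff at the end of the current arc.
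So it is at least $\bar r_a-2\epsilon$.
Every deviation in the core, other than choosing the wrong arc at one's own gate, leads to level $0$ and yields $r^\circ_a+o(1)$.
By (\ref{eq:gap}), it is strictly unprofitable.
The one-round test shows that $\varphi_t$ is optimal without ties.

\emph{Conditions (i) and (ii).}
Put $L:=(2\rho+2)\Lambda+J$.
On a core path, the words $\bm{\sigma}\bm{m}^{k+1}\bm{b}$ and $\bm{\sigma}\bm{m}^{k+2}\bm{b}$ with $\bm{\sigma}\neq\bm{m}$ occur exactly at the beginnings of $\mathsf{q}$-arcs and $\mathsf{p}$-arcs, respectively.
A word of length $L$ thus determines the position and the labels of a walk with at least $2\rho$ arcs, and (i) follows from Proposition \ref{prop:network}(d).
One of these occurrences begins after the first $J$ letters.
The $J$ letters before its final $\bm{b}$ have level $k+1$ or $k+2$, where $\pi$ prescribes $\bm{m}$.
Together with $\bm{b}$ they form an entrance, which proves (ii).
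\end{proof}

Theorem \ref{th:general} applies to every prisoners' dilemma, including those with $\ell\geq1$, because points of the open segment from $(P,P)$ to $(R,R)$ are interior.
It does not require symmetry or a pure equilibrium of the one-shot game.

We remark that the interiority condition cannot simply be dropped.
If $r_1=r_2$, then $V_{t+1}\geq V_t$, because the learner could keep the previous strategy.
Once the values have stopped increasing, the previous action is always a maximizer, so actions can only move toward the front of the fixed order.
Hence learning always converges in such games.

\section{Cycles, transients and complexity}
\label{sec:complexity}
The number of memory-$n$ strategies is $2^{2^{O(n)}}$, which gives an upper bound of the same form on periods and on convergence times.
Universality shows that this form cannot be improved.

\begin{theorem}
\label{th:complexity}
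Fix a game and a discount factor for which learning is universal.
\begin{enumerate}[(a)]
 \item There is $c>0$ such that, for all large $n$, some memory-$n$ orbit enters a cycle of period at least $2^{2^{cn}}$, and another converges, but only after at least $2^{2^{cn}}$ steps.
 \item Suppose that the payoffs and $\gamma$ are rational. Given the full table of $f_0$, it is PSPACE-complete to decide whether learning converges. Even when convergence is promised, it is PSPACE-hard to decide whether the limit prescribes a given action at a given history.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Read $x\in\{0,1\}^s$ as an integer, and start from $x=0$.
The maps $x\mapsto x+1\bmod2^s$ and $x\mapsto\min\{x+1,2^s-1\}$ have circuits of size $O(s)$.
For $s=\lceil2^{cn}\rceil$ with $c$ small, they are simulated with memory at most $n$, and hence with memory $n$.
Both orbits display $2^s$ different integers at even times.
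The first repeats all of them forever, and the second converges after displaying the last one.

(b) An optimal strategy can be computed from the table in polynomial time by linear programming.
A counter with polynomially many bits suffices to follow the orbit until it must have become periodic, and then one tests whether $f_{t+2}=f_t$.
So the problem is in PSPACE.

For hardness, take a deterministic polynomial-space Turing machine which always halts.
On a given input, its transition map on configurations has a circuit $F$ constructible in polynomial time.
Let $x$ be the initial configuration.
Make accepting configurations fixed, and let rejecting configurations flip one extra bit forever.
Then learning converges iff the machine accepts.
For the last statement, make all halting configurations fixed, and let one bit of the configuration record acceptance.
\end{proof}

In the construction of Theorem \ref{th:pd}, the last statement concerns observable cooperation.
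Suppose that learning has converged, and start play at $h_i$.
If the COPY gate $v_i$ has bit $0$, both players defect forever.
If it has bit $1$, then so do all its successive activators, and the players take turns in cooperating once every $k$ rounds forever.
Distinguishing these two outcomes is PSPACE-hard.

We also remark that the orbits in Theorem \ref{th:complexity} depend on finitely many strict inequalities.
Each of them therefore survives sufficiently small errors in the learned action values.
Moreover, at the pair formed by $f_{t-1}$ and $f_t$, the player using $f_t$ is already optimal, and the other player has a unique optimal strategy.
So no order of best responses escapes from the cycles in (a).
For large $n$ the repeated game is thus not weakly acyclic under best replies in the sense of Ref.\ \cite{ArsYuk2017}, and the approach used for memory one in Ref.\ \cite{Mey2025} cannot extend to all lengths of memory.

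Combining the two regimes gives an exact threshold.

\begin{corollary}
\label{cor:dichotomy}
Consider a prisoners' dilemma with
\begin{equation}
 \gamma_c:=\frac{P-S}{T-P}\leq\frac{T-R}{2T-R-P}.
 \label{eq:class}
\end{equation}
If $\gamma\leq\gamma_c$, learning reaches All-$D$ from every memory-$n$ strategy in $O(n^2)$ steps.
If $\gamma>\gamma_c$, learning is universal, and the conclusions of Theorem \ref{th:complexity} hold.
\end{corollary}

\begin{proof}
Condition (\ref{eq:class}) says that $\ell\leq g/(1+g)$, so $\gamma\leq\ell$ implies $\gamma/(1-\gamma)\leq g$.
Apply Theorems \ref{th:loss} and \ref{th:pd}.
\end{proof}

The condition holds for Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$ \cite{Axe1984}, with $\gamma_c=1/4$, and for the payoffs $(6,4,1,0)$ of Ref.\ \cite{UsuUed2021}, with $\gamma_c=1/5$.
The background in the proof of Theorem \ref{th:pd} is a strict equilibrium other than All-$D$, and by Theorem \ref{th:loss} there is none for $\gamma\leq\gamma_c$.
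For these games, learning is therefore universal exactly when some strict finite-memory equilibrium involves cooperation.

\section{Conclusion}
\label{sec:conclusion}
We have studied the global behavior of mutual reinforcement learning for all lengths of memory.
Impatient players in the prisoners' dilemma lose their memory and end at All-$D$ (Theorem \ref{th:loss}).
For $\gamma>(P-S)/(T-P)$, the same rule simulates arbitrary iterated circuits (Theorem \ref{th:pd}), and so does learning by patient players in any finite two-player game with the interiority property (Theorem \ref{th:general}).
This gives doubly exponential cycles and transients, and makes convergence PSPACE-complete (Theorem \ref{th:complexity}).
For the standard payoffs, one value of the discount factor separates the two behaviors (Corollary \ref{cor:dichotomy}).

Two questions remain open.
First, we have not located the transition when (\ref{eq:class}) fails, as it does in the donation game.
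If $\gamma\leq\ell/(1+\ell)$, the optimal response to $D$ is always $D$, so the set of cooperative histories can only shrink and learning converges.
For $\ell<1$, only the interval $\ell/(1+\ell)<\gamma\leq\ell$ is therefore left.
Second, our initial strategies are specially constructed, and the behavior of learning from a uniformly random strategy with long memory is not determined by our results.

\end{document}
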